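# Lower Bounds on the Number of Quadratic Inequalities in SDP Relaxations without Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SDP (semidefinite programming) relaxation of a nonconvex QP (quadratic program) can be strengthened by redundant quadratic inequalities. We ask how many are needed when they are chosen in the best possible way, in the original $n$ variables and independently of the objective function. For 0-1 integer programs, the worst-case number needed to obtain the convex hull is $n^{(1-o(1))n}$. The lower bound holds even if an inverse polynomial error is allowed. It is attained by an explicit program with at most $n^2$ linear constraints whose integer hull has a linear extended formulation of polynomial size. We also construct a QP with $O(n^2\log^2 n)$ constraints whose convex hull is the cross-polytope. For this QP, the best approximation ratio attainable with $m$ quadratic inequalities has order $\sqrt{n/\log m}$ when $n^5\le m\le 2^n$. Both upper bounds use only linear inequalities.

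**Key words:** Semidefinite program, relaxation method, nonconvex quadratic program, valid inequality, 0-1 polytope.

## 1. Introduction

Let $\mathcal S^n_+$ be the cone of $n\times n$ symmetric positive semidefinite matrices, $A\bullet B$ the trace inner product, and $\operatorname{co}F$ the convex hull of $F$. Consider a QP

$$\text{Minimize } c^Tx \ \text{ subject to } x\in F, \tag{1}$$

where $F\subseteq R^n$ is defined by finitely many inequalities of degree at most two. We call $f(x)=\pi+q^Tx+x^TQx$ *valid* for $F$ if $f\ge0$ on $F$. The symmetric matrix $Q$ is arbitrary. Put

$$\langle f,Y\rangle\equiv\pi+q^Tx+Q\bullet X\quad\text{for}\quad Y=\begin{pmatrix}1&x^T\\ x&X\end{pmatrix},$$

and call $x$ the *projection* of $Y$. A finite family $\mathcal P$ of valid functions yields the SDP relaxation

$$\widehat F(\mathcal P)\equiv\left\{x:\ \begin{array}{l}x\text{ is the projection of some }Y\in\mathcal S^{1+n}_+\\ \text{with }\langle f,Y\rangle\ge0\text{ for every }f\in\mathcal P\end{array}\right\}. \tag{2}$$

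Let $\widetilde F(\mathcal P)$ be the set of points at which every concave nonnegative combination of members of $\mathcal P$ is nonnegative. Fujie and Kojima [10, Lemma 1.1 and Theorem 2.1] proved that

$$\operatorname{co}F\subseteq\widehat F(\mathcal P)\subseteq\widetilde F(\mathcal P), \tag{3}$$

and that the last two sets agree up to closure under a Slater condition. In Section 3 of their paper, they deduced that the relaxation depends on how $F$ is represented, and showed how redundant constraints improve it. For a 0-1 IP (integer program), the obvious representation gives only the linear programming relaxation. Redundant inequalities, such as the products of Lovász and Schrijver [15], are therefore indispensable.

To measure how far this approach can go, define

$$N(F,\epsilon)\equiv\min\{|\mathcal P|:\ \text{every point of }\widehat F(\mathcal P)\text{ is within distance }\epsilon\text{ of }\operatorname{co}F\},$$

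where distance is Euclidean. When $F=-F$, also define

$$\rho(F,m)\equiv\inf\{\rho\ge1:\ \widehat F(\mathcal P)\subseteq\rho\operatorname{co}F\text{ for some }\mathcal P\text{ with }|\mathcal P|\le m\}.$$

Here $\mathcal P$ ranges over all finite families of valid functions. Their coefficients are unrestricted, and so is the effort spent on finding them.

The strongest earlier lower bounds on $N(F,0)$ for 0-1 sets that we know of come from extension complexity. The set (2) is a projection of a spectrahedron of order $1+n+|\mathcal P|$. Hence the counting argument of Briët, Dadush and Pokutta [4] gives sets with $N(F,0)\ge2^{\Omega(n)}$. Following work of Lee, Raghavendra and Steurer [13] and Kothari and Lin [12], Pelleriti and Pokutta [17] obtained explicit such sets. These bounds cover arbitrary auxiliary variables. For that reason they can never exceed $2^n$, and they are at most polynomial when $\operatorname{co}F$ has a compact extended formulation.

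If $\mathcal P$ is restricted to linear functions, one is counting facets. Bárány and Pór [1] found 0-1 polytopes with $n^{\Omega(n)}$ facets. Recent improvements are due to Friedland [9] and to Castillo and Ferroni [5], who obtained almost factorially many. Facet counts do not bound $N(F,0)$ from below, however. Section 3 recalls an example in which polynomially many quadratic inequalities produce factorially many facets.

We construct sets with compact extended formulations on which quadratic inequalities give essentially no such saving.

## 2. Main Theorems

The letters $c$ and $C$, with or without subscripts, denote positive absolute constants from now on.

THEOREM 2.1.

(i) *Every nonempty $F\subseteq\{0,1\}^n$ satisfies $N(F,0)\le n!+2n$.*

(ii) *For every sufficiently large $n$ there is an explicit set $F\subseteq\{0,1\}^n$ with the following properties.*

- (a) *$F$ is the set of 0-1 solutions of at most $n^2$ linear inequalities with integer coefficients of magnitude $O(n^2)$.*
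- (b) *$\operatorname{co}F$ is a linear image of a polytope with $n^{O(1)}$ facets.*
- (c) $\displaystyle N(F,0)\ \ge\ N(F,n^{-C})\ \ge\ \Big(\frac{c\,n}{\log n\,\log\log n}\Big)^{n}.$

Assertion (i) follows directly from the known bound on the number of facets [8]. Together with (ii) it gives

$$\max_{\emptyset\ne F\subseteq\{0,1\}^n}\log N(F,0)=n\log n-O(n\log\log n).$$

The second theorem concerns coarse approximation. For $n\ge2$, let

$$\left.\begin{aligned}D&\equiv\{0\}\cup\Big\{\pm2^{-j}:\ j=0,1,2,\dots,\ \ 2^{-j}\ge\tfrac1{4\sqrt{n+1}}\Big\},\\ G&\equiv\{x\in D^n:\ \|x\|_1\le1,\ x\text{ has at most two nonzero coordinates}\}.\end{aligned}\right\} \tag{4}$$

Since $G$ contains the signed unit vectors $\pm e_i$, its convex hull is the cross-polytope $\{x:\|x\|_1\le1\}$.

THEOREM 2.2.

(i) *$G$ is the solution set of $O(n^2\log^2n)$ quadratic inequalities.*

(ii) *$\rho(G,m)\ge c\sqrt{n/\log m}$ for every $m\ge2$.*

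(iii) *$\rho(G,m)\le C\sqrt{n/\log m}$ for $n^5\le m\le2^n$, and linear inequalities suffice for this bound.*

Both theorems are proved in Section 4.

## 3. Some Implications of Theorems 2.1 and 2.2

By (3), both lower bounds also apply to $\widetilde F(\mathcal P)$, with no Slater condition. They likewise apply to the linear relaxation obtained by omitting the constraint $Y\in\mathcal S^{1+n}_+$.

Theorem 2.1 also limits what cutting planes can do for the Lovász–Schrijver method. One round of the operator $N_+$ of [15], applied to $M$ linear inequalities, is a relaxation (2) with $O(n(M+n))$ members. For the IP of Theorem 2.1, one round is therefore inexact on every linear formulation in the given variables unless $M\ge n^{(1-o(1))n}$.

Two examples show why the theorems do not follow from the facial structure of the convex hulls. First let

$$\varphi(u)\equiv\sum_{1\le i\le j\le d}\max\{u_i,u_j\},\qquad F_1\equiv\{(u,t):u\in\{0,1\}^d,\ t\ge\varphi(u)\}.$$

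Edmonds' theorem on submodular functions [7] gives $\operatorname{co}F_1=\{(u,t):u\in[0,1]^d,\ t\ge\varphi(u)\}$. This set has a facet $t\ge w^Tu$ for each of the $d!$ permutations $w$ of $(1,\dots,d)$. Nevertheless, the $O(d^2)$ inequalities

$$0\le u_i\le1,\qquad u_i(1-u_j)\ge0,\qquad t\ge\sum_{i\le j}(u_i+u_j-u_iu_j)$$

give an exact relaxation. This is possible because each product $u_i(1-u_j)$ vanishes at all feasible points of many different facets.

Our construction also uses inequalities $t\ge w^Tu$. We arrange that, for each of them, any two coordinates of $u$ can be varied independently while equality is maintained. This prevents a quadratic inequality from being shared by many of them.

Next let $F_2\equiv\{\pm e_1,\dots,\pm e_n\}$, represented by $x^Tx=1$ and $x_ix_j=0$ $(i\ne j)$. In the SDP relaxation, $X$ is diagonal with trace one. Hence $(g^Tx)^2\le g^TXg=1$ for all $g\in\{-1,1\}^n$, and the relaxation is exact.

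The set $G$ arises from $F_2$ by adding $O(n^2\log^2n)$ points of $\operatorname{co}F_2$, so the optimal value of (1) is unchanged for every objective. Yet by Theorem 2.2, any fixed ratio now requires $2^{\Omega(n)}$ inequalities. Polynomially many inequalities improve on the ratio $\sqrt n$ of the single constraint $x^Tx\le1$ by a factor of at most $O(\sqrt{\log n})$.

This is close to the worst possible behavior. By Barvinok [2, Theorem 1.1] and polarity, $m$ linear inequalities approximate any symmetric convex body within $O(\sqrt{n\log n/\log m})$ when $n^5\le m\le2^n$.

Lower bounds for the cross-polytope are known in two other models: projections of symmetric polytopes (Barvinok and Veomett [3, Theorem 4.3]) and sublevel sets of one form of given degree (Li [14]). Those bounds depend only on the convex hull, so they do not distinguish $G$ from $F_2$.

## 4. Proof of Theorems 2.1 and 2.2

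Both proofs exhibit many positive semidefinite matrices with projections outside the convex hull, and show that each valid inequality excludes few of them. For linear inequalities, this scheme appears in the hiding sets of Kaibel and Weltge [11] and, in probabilistic form, in Dey, Iroume and Molinaro [6]. We also use the symmetrization of Minsky and Papert [16].

We first construct the set of Theorem 2.1. For large $n$, put

$$\ell\equiv\lceil\log_2n\rceil+1,\quad b\equiv\lceil\ell\log_2\ell\rceil,\quad K\equiv\lceil n^{2/3}\rceil,\quad L\equiv3K+1,$$

$$r\equiv\Big\lfloor\frac{n-3L-2\ell}{2b+2}\Big\rfloor,\qquad d\equiv2br,\qquad\Delta\equiv2K+2K^2.$$

Then

$$r=\Theta\Big(\frac n{\log n\log\log n}\Big),\qquad n-d=O\Big(\frac n{\log n}\Big),\qquad dr<n^2\le K^3. \tag{5}$$

Let $J_0$ consist of the first $br$ strings of $\{0,1\}^\ell$ in lexicographic order. They all begin with 0. Let $J$ consist of these strings $i$ and their bitwise complements $\bar i$, so that $|J|=d$.

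Let $\mathcal H$ be the list of the $2\ell$ sets $\{i\in J:i_k=0\}$ and $\{i\in J:i_k=1\}$ $(k=1,\dots,\ell)$. Repeated sets count as different members. The list is closed under complementation in $J$. For $i\ne j$, some member contains $i$ but not $j$.

Write $[r]=\{1,\dots,r\}$ and $a^+=\max\{a,0\}$. For a triple $\sigma=(H,\theta,\theta')\in\mathcal H\times[r]\times[r]$, define

$$a^\sigma_i\equiv\begin{cases}\theta&(i\in H),\\ \theta'&(i\in J\setminus H),\end{cases}\qquad\beta^\sigma\equiv b\sum_{h=1}^r\big((h-\theta)^++(h-\theta')^+\big).$$

The variables of the IP are

$$u\in\{0,1\}^J,\qquad z^0,z^1,z^2\in\{0,1\}^L,\qquad\xi\in\{0,1\}^{\mathcal H},\qquad\eta,\zeta\in\{0,1\}^r.$$

Fewer than $2b+2$ further variables, fixed at zero, bring the total to $n$. Let $s_j$ be the sum of the coordinates of $z^j$, and abbreviate

$$t\equiv s_0+Ks_1+K^2s_2-\Delta.$$

Define $F$ by

$$\left.\begin{aligned}&\textstyle\sum_H\xi_H=\sum_\theta\eta_\theta=\sum_{\theta'}\zeta_{\theta'}=1,\\ &t\ge(a^\sigma)^Tu+\beta^\sigma-(\Delta+2dr)(3-\xi_H-\eta_\theta-\zeta_{\theta'})\quad\text{for all }\sigma=(H,\theta,\theta').\end{aligned}\right\} \tag{6}$$

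The first line says that $(\xi,\eta,\zeta)$ selects one triple $\sigma$, and we identify it with that triple. We always have $t\ge-\Delta$, $(a^\sigma)^Tu\le dr$ and $\beta^\sigma\le dr$. Hence the inequalities for the unselected triples hold automatically, and

$$F=\{(u,z,\sigma):\ t\ge(a^\sigma)^Tu+\beta^\sigma\}. \tag{7}$$

Finally, let

$$W\equiv\{w\in[r]^J:\ w\text{ takes each value exactly }b\text{ times on each }H\in\mathcal H\}.$$

LEMMA 4.1. $|W|\ge(r/(2e))^d$.

*Proof.* The number of maps $J_0\to[r]$ taking each value $b$ times is

$$M=\frac{(br)!}{(b!)^r}\ge(r/e)^{br}.$$

The *profile* of such a map records, for each value $h$ and position $k$, how many strings with value $h$ have $k$th bit 1. Since $b+1\le\ell^2$ for large $n$, there are at most $(b+1)^{r\ell}\le2^{2br}=2^d$ profiles. By the Cauchy–Schwarz inequality, at least $M^2/2^d$ ordered pairs $(w',w'')$ of maps have equal profiles.

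For such a pair, put $w_i=w'_i$ and $w_{\bar i}=w''_i$ for $i\in J_0$. If the common profile has entry $p$ at $(h,k)$, then $w$ takes the value $h$ exactly $p+(b-p)=b$ times on $\{i\in J:i_k=1\}$. It also takes this value $b$ times on the complementary set. Thus $w\in W$, and different pairs give different vectors. □

LEMMA 4.2. *Let $w\in W$. Then $t\ge w^Tu$ on $F$. Moreover, a 0-1 point $(u,z,\sigma)$ with $t=w^Tu$ belongs to $F$ provided that*

$$u_i=1\text{ whenever }w_i>a^\sigma_i,\qquad u_i=0\text{ whenever }w_i<a_i^\sigma. \tag{8}$$

*Proof.* The definition of $W$ gives $\sum_i(w_i-a^\sigma_i)^+=\beta^\sigma$. Hence $w^Tu\le(a^\sigma)^Tu+\beta^\sigma$ for all $u\in\{0,1\}^J$, with equality under (8). Both assertions now follow from (7). □

We next attach a matrix to each $w\in W$. Call $(u,\sigma)$ a *test pair* for $w$ if (8) holds and $u_i=1$ for at most two indices with $w_i=a^\sigma_i$. Every $\sigma$ occurs in a test pair, and there are at most $2\ell r^2d^2\le n^4$ test pairs.

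For a test pair, use (5) to write $w^Tu=v_0+Kv_1+K^2v_2$ with digits $v_j\in\{0,\dots,K-1\}$. Consider the nine vectors

$$s=(v_0+kK,\ \ v_1+2-k+k'K,\ \ v_2+2-k'),\qquad k,k'\in\{0,1,2\}. \tag{9}$$

They lie in $\{0,\dots,L\}^3$, and each gives $t=w^Tu$.

Choose uniformly a test pair, then one of its nine vectors $s$, and then $z^0,z^1,z^2$ with coordinate sums $s_0,s_1,s_2$. By Lemma 4.2, the resulting random point $x_w$ lies in $F$.

Fix one triple $\sigma^*$, and let $x^*=(0,0,\sigma^*)$. At this point $t=-\Delta$. For $0<\tau\le1/2$, define

$$Y_w\equiv(1-\tau)\,\mathrm E\left[\binom1{x_w}\binom1{x_w}^T\right]+\tau\binom1{x^*}\binom1{x^*}^T\in\mathcal S^{1+n}_+. \tag{10}$$

LEMMA 4.3. *Let $\tau=n^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. If $f$ is valid for $F$, then $\langle f,Y_w\rangle<0$ for at most $dr+1$ vectors $w\in W$.*

*Proof.* Let $W_f$ be the set of these vectors, and assume it is nonempty. We have

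$$\langle f,Y_w\rangle=(1-\tau)\mathrm E f(x_w)+\tau f(x^*),\qquad f(x_w)\ge0.$$

Hence $f(x^*)<0$. Scale $f$ so that $f(x^*)=-1$. Then $\mathrm Ef(x_w)\le2\tau$ for every $w\in W_f$.

We write $p\approx p'$ if $|p-p'|\le n^{C'}\tau$ for an absolute constant $C'$ independent of $C_0$. With a larger $C'$, such a relation survives multiplication by a number of magnitude $n^{O(1)}$ and summation of $n^{O(1)}$ terms. We enlarge $C'$ only a bounded number of times.

*Step 1: elimination of $z$.* Let $\bar f(u,s,\sigma)$ be the average of $f$ over all $z$ with coordinate sums $s$. Averaging replaces a coordinate of $z^j$, or its square, by $s_j/L$. It replaces a product of two different coordinates of $z^j$ by $s_j(s_j-1)/(L(L-1))$. Different blocks are averaged independently. Thus $\bar f$ is a polynomial of degree at most two in $(u,s,\xi,\eta,\zeta)$, and we may evaluate it at any real $s$. Put

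$$g(u,t,\sigma)\equiv\bar f\big(u,(t+\Delta,0,0),\sigma\big).$$

This polynomial does not depend on $w$, and

$$g(0,-\Delta,\sigma^*)=-1. \tag{11}$$

Let $w\in W_f$, and let $(u,\sigma)$ be a test pair for $w$. The number $\mathrm Ef(x_w)$ is the mean of at most $9n^4$ nonnegative values of $\bar f$. Hence $0\le\bar f(u,s,\sigma)\le18n^4\tau$ at each vector (9).

After the substitution (9), $\bar f$ is a quadratic polynomial in $(k,k')$. Lagrange interpolation on $\{0,1,2\}^2$ shows that it is $\approx0$ whenever $|k|,|k'|\le n^2$. Taking $k'=v_2+2$ and $k=v_1+2+k'K$ gives $s=(w^Tu+\Delta,0,0)$. Therefore

$$g(u,w^Tu,\sigma)\approx0\quad\text{for every }w\in W_f\text{ and every test pair }(u,\sigma)\text{ for }w. \tag{12}$$

Using $u_i^2=u_i$, write

$$g=\sum_{\{i,j\}}A_{ij}u_iu_j+t\sum_i\gamma_iu_i+\frac\alpha2t^2+\sum_i\lambda_i(\sigma)u_i+\mu(\sigma)t+\nu(\sigma), \tag{13}$$

where the first sum runs over unordered pairs of distinct indices. Since $g$ has degree at most two, the numbers $A_{ij}$, $\gamma_i$ and $\alpha$ do not depend on $\sigma$. The functions $\lambda_i$ and $\mu$ are affine in $(\xi,\eta,\zeta)$. Each of them is therefore a sum of a function of $H$, a function of $\theta$ and a function of $\theta'$.

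*Step 2: second differences.* Let $w\in W_f$ and $i\ne j$. Choose $H\in\mathcal H$ containing $i$ but not $j$, and take $\sigma=(H,w_i,w_j)$. Condition (8) leaves both $u_i$ and $u_j$ free. So there are four test pairs with this $\sigma$ that differ only in $(u_i,u_j)$. The mixed second difference of (12) over them gives

$$\big|A_{ij}+\gamma_jw_i+(\alpha w_i+\gamma_i)w_j\big|\le\delta,\qquad\delta\equiv n^{C_1}\tau, \tag{14}$$

with $C_1$ independent of $C_0$.

Suppose that $|\alpha w_i+\gamma_i|>2\delta$ for some $i$. Given $f$, $i$ and $w_i$, inequality (14) confines each other integer $w_j$ to an interval of length less than one. Thus the pair $(i,w_i)$ determines $w$, and $W_f$ contains at most $dr$ vectors of this kind.

*Step 3: the remaining vectors.* It remains to show that at most one $w\in W_f$ satisfies $|\alpha w_i+\gamma_i|\le2\delta$ for all $i$. Suppose that two different vectors $w$ and $w'$ do.

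Comparing a coordinate in which they differ gives $|\alpha|\le4\delta$. It follows that $\gamma_i\approx0$ for all $i$, and then (14) gives $A_{ij}\approx0$. Consequently,

$$g(u,t,\sigma)\approx\sum_i\lambda_i(\sigma)u_i+\mu(\sigma)t+\nu(\sigma)\qquad(u\in\{0,1\}^J,\ |t|\le n^2). \tag{15}$$

Put $\psi_i\equiv\lambda_i+w_i\mu$. If $a^\sigma_i=w_i$, there are two test pairs with this $\sigma$ that differ only in $u_i$. Then (12) and (15) give $\psi_i(\sigma)\approx0$.

To extend this to all $\sigma$, choose $H_0,H_1\in\mathcal H$ with $i\notin H_0$ and $i\in H_1$. The additive form of $\psi_i$ yields

$$\begin{aligned}\psi_i(H,\theta,\theta')={}&\psi_i(H,w_i,w_i)+\psi_i(H_0,\theta,w_i)-\psi_i(H_0,w_i,w_i)\\ &+\psi_i(H_1,w_i,\theta')-\psi_i(H_1,w_i,w_i).\end{aligned}$$

All five triples on the right satisfy $a^\sigma_i=w_i$. Hence $\psi_i(\sigma)\approx0$ for every $\sigma$ and every $i$.

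Now apply (12) and (15) to a test pair $(u,\sigma^*)$ for $w$. This gives

$$\nu(\sigma^*)\approx-\sum_i\psi_i(\sigma^*)u_i\approx0.$$

The argument for $\psi_i$ applies equally to $w'$, so $\lambda_i(\sigma^*)+w'_i\mu(\sigma^*)\approx0$. Subtracting at a coordinate with $w_i\ne w'_i$ gives $\mu(\sigma^*)\approx0$. By (11) and (15),

$$-1\approx-\Delta\mu(\sigma^*)+\nu(\sigma^*)\approx0.$$

This says that $1\le n^{C'-C_0}$, which is false once $C_0>C'$. □

*Proof of Theorem 2.1.* (i) A $k$-dimensional 0-1 polytope with $k\ge1$ has at most $2(k-1)!+2(k-1)\le k!+2k$ facets [8]. This holds in any ambient dimension, since a suitable coordinate projection is injective on the affine hull. The affine hull requires $2(n-k)$ further linear inequalities, and a single point requires $2n$. Linear members of $\mathcal P$ hold on $\widehat F(\mathcal P)$, so (i) follows.

(ii) The system (6), together with the fixed variables, has $2\ell r^2+O(b)\le n^2$ inequalities. Its coefficients are $O(n^2)$. This proves (a).

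For (b), we use the standard dynamic programming network. A path first chooses $\sigma$. It then fixes the coordinates of $(u,z)$ one at a time, while its node records $\sigma$ and the current partial sum of $t-(a^\sigma)^Tu$. It reaches the sink exactly when the final sum is at least $\beta^\sigma$. The partial sums are integers of magnitude $O(n^3)$, so this acyclic network has polynomial size. Its unit flow polytope is the convex hull of its source–sink paths. By (7), this polytope maps linearly onto $\operatorname{co}F$.

For (c), let $\tau=n^{-C_0}$ be as in Lemma 4.3, and let $w\in W$. The affine function $t-w^Tu$ is nonnegative on $\operatorname{co}F$, and its gradient has norm at most $\sqrt nK^2$. At the projection of $Y_w$ it equals $-\tau\Delta<-2\tau K^2$. This projection is therefore at distance greater than $2\tau/\sqrt n\ge n^{-C_0-1}$ from $\operatorname{co}F$.

Thus a family achieving accuracy $n^{-C_0-1}$ must exclude every $Y_w$. By Lemmas 4.1 and 4.3,

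$$N(F,n^{-C_0-1})\ge\frac{(r/(2e))^d}{dr+1}.$$

By (5), $r^{n-d}=2^{O(n)}$. The right hand side is therefore at least $r^n2^{-O(n)}$, which proves (c). □

One more lemma is needed for the second theorem.

LEMMA 4.4. *Let $f(x)=\pi+q^Tx+x^TQx$ be a nonzero function valid for $G$. Let $Q^\circ$ be $Q$ with its diagonal replaced by zeros. After $f$ is multiplied by a positive number,*

$$\pi+\frac{\operatorname{Tr}Q}{2n}=\frac12,\qquad\|q\|_2^2\le50n,\qquad\|Q^\circ\|_{\mathrm F}\le24n,$$

*where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.*

*Proof.* Put $p_i\equiv\pi+Q_{ii}$. Evaluating $f$ at $0$ and $\pm e_i$ gives $\pi\ge0$ and $p_i\ge|q_i|$. Let

$$S\equiv\pi+\frac1n\sum_ip_i=2\pi+\frac1n\operatorname{Tr}Q.$$

If $S=0$, then $\pi$, $q$ and the diagonal of $Q$ vanish. Evaluating at $(e_i\pm e_j)/2$ then gives $f=0$. Hence $S>0$, and we scale $f$ so that $S=1$. This gives the first assertion, together with

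$$\pi\le1,\qquad p_i\le n,\qquad\sum_i(1+p_i)\le2n.$$

Choose a power of two $h_i$ with

$$\frac1{4\sqrt{1+p_i}}<h_i\le\frac1{2\sqrt{1+p_i}}.$$

Then $h_i\in D$, $h_i\le1/2$ and $Q_{ii}h_i^2\le1/4$. The points $\pm h_ie_i$ belong to $G$, so

$$|q_i|h_i\le\pi+Q_{ii}h_i^2\le5/4.$$

For $i\ne j$, the four points $\pm h_ie_i\pm h_je_j$ also belong to $G$. Averaging $f$ over opposite points gives

$$2|Q_{ij}|h_ih_j\le\pi+Q_{ii}h_i^2+Q_{jj}h_j^2\le3/2.$$

Thus $|q_i|\le5\sqrt{1+p_i}$ and $|Q_{ij}|\le12\sqrt{(1+p_i)(1+p_j)}$. Squaring and summing completes the proof. □

*Proof of Theorem 2.2.* (i) Consider the inequalities

$$\begin{aligned}&\pm x_i\pm x_j\le1&&(i\ne j),\\ &(x_i-a)(x_i-a')\ge0&&(a<a'\text{ consecutive in }D),\\ &\sum_{k\ne i,j}x_k^2\le16(n+1)\big((x_i-a)^2+(x_j-a')^2\big)&&(i\ne j,\ \ a,a'\in D\setminus\{0\}).\end{aligned}$$

The first two families force $x\in D^n$. The third then allows at most two nonzero coordinates, and the first gives $\|x\|_1\le1$.

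Conversely, let $x\in G$. Only the third family needs checking. Its left hand side is zero if $(x_i,x_j)=(a,a')$, and it is always at most one. If $(x_i,x_j)\ne(a,a')$, its right hand side is at least one. Since $|D|=O(\log n)$, (i) follows.

(ii) Let $g$ be uniform on $\{-1,1\}^n$. For $\kappa\ge2$, put $\delta\equiv(\kappa n)^{-1/2}$ and

$$Y_g\equiv\begin{pmatrix}1&\delta g^T\\ \delta g&\delta^2gg^T+\big(\frac1{2n}-\delta^2\big)I\end{pmatrix}\in\mathcal S^{1+n}_+.$$

For $f$ scaled as in Lemma 4.4,

$$\langle f,Y_g\rangle=\tfrac12+\delta q^Tg+\delta^2g^TQ^\circ g.$$

Hoeffding's inequality gives $\Pr(\delta q^Tg<-1/4)\le e^{-\kappa/1600}$. For $Q^\circ\ne O$, the Hanson–Wright inequality [18, Theorem 1.1] states that

$$\Pr(|g^TQ^\circ g|>v)\le2\exp\Big(-c_1\min\Big\{\frac{v^2}{\|Q^\circ\|_{\mathrm F}^2},\ \frac v{\|Q^\circ\|}\Big\}\Big),$$

where $\|\cdot\|$ is the operator norm. Take $v=\kappa n/4$ and use $\|Q^\circ\|\le\|Q^\circ\|_{\mathrm F}\le24n$. For some absolute $c_0\le1/2$, we obtain

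$$\Pr(\langle f,Y_g\rangle<0)\le3e^{-c_0\kappa}.$$

Given $m$ valid functions, choose $\kappa=c_0^{-1}\ln(4m)$. By the union bound, some $Y_g$ satisfies all $m$ constraints. Its projection has $\ell_1$-norm $\delta n=\sqrt{c_0n/\ln(4m)}$, which proves (ii).

(iii) Let $k\equiv\lfloor\log_2(m/n^4)\rfloor$, so that $\frac1{10}\log_2m\le k\le n$. Split $x$ into blocks $x^1,\dots,x^k$ of length $p\equiv\lceil n/k\rceil$, padding with zeros.

By Carathéodory's theorem, there is a random vector $h\in\{-1,1\}^p$ that takes at most $n^4$ values and has the same moments up to order four as the uniform distribution. For each value of $h$, impose the $2^k$ inequalities

$$\pm h^Tx^1\pm\dots\pm h^Tx^k\le1.$$

There are at most $m$ inequalities in total, and all are valid for the cross-polytope.

For every $y\in R^p$ we have $\mathrm E(h^Ty)^2=\|y\|_2^2$ and $\mathrm E(h^Ty)^4\le3\|y\|_2^4$. Hölder's inequality then gives $\mathrm E|h^Ty|\ge\|y\|_2/\sqrt3$. Every solution of the imposed inequalities therefore satisfies

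$$1\ge\mathrm E\sum_{j=1}^k|h^Tx^j|\ge\frac1{\sqrt3}\sum_{j=1}^k\|x^j\|_2\ge\frac{\|x\|_1}{\sqrt{3p}}.$$

Hence $\rho(G,m)\le\sqrt{3p}\le\sqrt{60n/\log_2m}$. □

## 5. Concluding Remarks

Both restrictions in our model are necessary. For a single known objective, one valid linear inequality gives the optimal value. With auxiliary variables, both of our examples have exact linear formulations of polynomial size. Theorem 2.1 thus separates adding variables from adding quadratic inequalities by almost the largest margin possible for 0-1 programs.

The bounds in Theorem 2.1 differ by a factor $O(\log n\log\log n)$ in the base of the $n$th power. This loss comes from the repeated values of $w$, which are needed to balance all $2\ell$ sets of $\mathcal H$. We do not know whether some 0-1 set has $N(F,0)\ge(cn)^n$.
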